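# How to Predict a Single Letter at the Optimal Rate in Algebraic and Hidden-Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown distribution over an $m$-letter alphabet can be guessed from $n$ sample letters with expected Kullback-Leibler divergence at most $(m-1)/(n+1)$. We ask what replaces $m-1$ when the distribution is known to lie in a given model $\mathcal P$, which need not be convex or smooth. First, we define a dimension $\dim\mathcal P$ through the Euclidean geometry of the linear images of $\mathcal P$. We construct a rule of cost $O(\dim\mathcal P/n)$, with an absolute constant, and a variant that works with high probability. Second, we prove a converse: for large $n$, this is the exact order of the cost when the model is observed through the worst noisy channel. Third, we show that every model given by polynomials of degree $r$ in $d$ parameters has cost $O(d\ln(r+1)/n)$, and that this order is attained for all $d$, $r$ and $n\ge d$. The bound contains neither $\ln n$ nor the alphabet size, and it needs no identifiability or positivity assumption. It covers low-rank tables, latent class models, hidden Markov models and Boltzmann machines.

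## 1 Introduction

We study single-letter prediction. A rule reads a word of $n$ letters, drawn independently from an unknown distribution $x$, and outputs a guess for $x$. It knows only that $x$ belongs to a set $\mathcal P$, called the model. Its cost is the worst case, over $x\in\mathcal P$, of the expected Kullback-Leibler divergence between $x$ and the guess. In terms of coding, this is the excess length spent on the next letter.

The problem is well understood when $\mathcal P$ consists of all distributions on $m$ letters. Krichevskiy [12] proved the asymptotic lower bound $(m-1)/(2n)$. Braess, Forster, Sauer and Simon [4] showed that the add-one rule has cost exactly
$$\ln\Big(1+\frac{m-1}{n+1}\Big)\le\frac{m-1}{n+1}.\tag{1}$$
They conjectured that Krichevskiy's bound can be reached, and Braess and Sauer [5] confirmed this. Mourtada [14] showed that the optimal order at confidence $1-\delta$ is $(m+\ln m\,\ln(1/\delta))/n$.

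Bound (1) holds for every $n$ and up to the boundary of the simplex. It is also free of the factor $\ln n$ that appears in many-letter prediction. However, it is of no use when a letter is a long record and $m$ is huge. One then works with a model that has few parameters, often with hidden variables. Such models are typically non-convex and singular, and their probabilities may vanish. The following general results are available.

1. Averaging the successive guesses of a Bayes rule gives cost $(\ln M)/(n+1)$ for a model with $M$ elements (Barron [2], Catoni [7], Yang and Barron [17]). Applied to a net of a $d$-parameter model, the method typically gives order $d\ln n/n$.
2. Le Cam [13] and Birgé [3] avoid this logarithm by local entropy. Their theory concerns the Hellinger distance, which does not bound the Kullback-Leibler divergence, and the local entropy must still be estimated. The general Hellinger bounds in terms of VC dimension [1] again contain a logarithm.
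3. Watanabe [16] obtains $1/n$ asymptotics for Bayes rules in singular models. Here the true distribution is fixed while $n$ grows.
4. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [8] obtained optimal high-probability bounds for finite models and for mixtures of $M$ given distributions, with no assumption on likelihood ratios. This is the closest earlier work. Its treatment of mixtures rests on a covering theorem for convex sets. The convex hull of a model of degree $r$ with $d$ parameters, however, can have dimension $\binom{d+r}{r}-1$.

We prove a bound of type (1) for every model. Let $\dim\mathcal P$ be the logarithm of the largest number of points of $\mathcal P$ that a linear map into Euclidean space can place at mutual distances between 1 and 4. Our results are as follows.

1. There is a rule of cost at most $400\dim\mathcal P/(n+1)$ (Theorem 1). At confidence $1-\delta$ one achieves order $(\dim\mathcal P+\ln s\,\ln(1/\delta))/n$, where $s$ is the dimension of the linear span of $\mathcal P$ (Theorem 2). This includes the rates for the simplex, for finite models and for mixtures.
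2. For large $n$, the cost of $\mathcal P$ behind the worst channel is of exact order $\dim\mathcal P/n$ (Theorem 3).
3. The largest cost of a model of degree $r$ with $d$ parameters is of exact order $d\ln(r+1)/n$ for all $n\ge d$ (Theorem 4).

The main step turns Euclidean covers of linear images into Kullback-Leibler covers. Around any center, the divergence is comparable to the characteristic exponent of an infinitely divisible random vector. Projecting onto independent copies of this vector keeps distant points apart. The projections have heavy tails, but their large coordinates carry little entropy and can be removed by a pigeonhole argument.

Representing Orlicz functionals by random linear forms is an idea of Bretagnolle and Dacunha-Castelle [6]; compare also Indyk's stable sketches [11]. The averaging device comes from [2, 17], and the idea of localization from [13, 3]. To our knowledge, the transfer to Kullback-Leibler covers and the general theorems derived from it are new.

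**Structure of the paper:** Section 2 introduces the dimension and a symmetric substitute for the divergence. Section 3 constructs and analyzes the rule. Section 4 proves the converse, and section 5 treats algebraic models. Section 6 says what remains open.

**A technical simplification:** We work with finite alphabets. Since their size does not enter the upper bounds, these carry over to arbitrary sample spaces by quantization (subsection 3.3).

## 2 Notations and a Dimension for Models

Let $\mathcal X_m\subset\mathbb R^m$ be the probability simplex, and let
$$\mathrm D(x\|q)=\sum_{i=1}^m x_i\ln\frac{x_i}{q_i}.$$
Inequalities between vectors are meant componentwise, and $|\cdot|$ is the Euclidean norm. A *model* is a nonempty set $\mathcal P\subseteq\mathcal X_m$. A *rule* $Q$ maps words $w$ of length $n$ to points of $\mathcal X_m$, not necessarily of $\mathcal P$. The *smallest possible cost* is
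$$C_n(\mathcal P)=\inf_Q\ \sup_{x\in\mathcal P}\ \mathbb E_{w\sim x^n}\,\mathrm D(x\|Q(w)).$$
A one-point model has cost 0, so we assume $|\mathcal P|\ge2$. In the upper bounds we delete all letters that have probability 0 throughout $\mathcal P$.

**The dimension:** Let $\lambda(\mathcal P)$ be the largest size of a set $F\subseteq\mathcal P$ for which there are $k\ge 1$ and a linear map $A:\mathbb R^m\to\mathbb R^k$ with
$$1\le|Ax-Ay|\le4\qquad\text{for all distinct }x,y\in F.\tag{2}$$
We put $\dim\mathcal P=\ln\lambda(\mathcal P)$. Up to a constant factor, this is the largest doubling dimension of a linear image of $\mathcal P$. Throughout, we write
$$\Delta=\dim\mathcal P,\qquad s=\text{dimension of the linear span of }\mathcal P.$$

**Lemma 1.**

(a) $\ln2\le\ln s\le\Delta\le(s-1)\ln9$.

(b) We have $\lambda(\mathcal P\cup\mathcal P')\le\lambda(\mathcal P)+\lambda(\mathcal P')$. Passing to a subset or a linear image does not increase $\lambda$.

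(c) Let $F\subseteq\mathcal P$ be finite, $A$ linear, $b>0$ and $j\ge1$ an integer. If $b\le|Ax-Ay|\le2^{j+1}b$ for all distinct $x,y\in F$, then $\ln|F|\le j\Delta$.

*Proof.* (a) Two distinct distributions are linearly independent, so $s\ge2$. Any $s$ linearly independent points can be mapped to orthonormal vectors, so $\lambda\ge s$. In (2), the images lie in an affine space of dimension at most $s-1$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $9/2$. Comparing volumes gives $\lambda\le9^{s-1}$.

(b) This is immediate from the definition.

(c) For $j=1$, rescale $A$. For $j>1$, put $R=2^{j+1}b$ and take a maximal subset of $F$ whose images have mutual distances at least $R/4$. It has at most $\lambda(\mathcal P)$ points. Assigning each point of $F$ to the nearest of them splits $F$ into classes whose images have diameter at most $R/2$. Apply induction to each class. ∎

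The next lemma is the familiar argument with a basis of maximal volume.

**Lemma 2.** For each nonempty $\mathcal B\subseteq\mathcal P$, the closed convex hull of $\mathcal B$ contains a point $v$ such that $x\le sv$ for all $x\in\mathcal B$.

*Proof.* Let $s'\le s$ be the dimension of the span of $\mathcal B$. Choose $b_1,\dots,b_{s'}$ in the closure of $\mathcal B$ so that their determinant in this span has maximal absolute value. By Cramer's rule, each $x\in\mathcal B$ is a combination of the $b_j$ with coefficients in $[-1,1]$. Since $b_j\ge0$, we get $x\le\sum_jb_j$. Let $v$ be the average of the $b_j$. ∎

**A symmetric substitute for the divergence:** Put $h(t)=(1+t)\ln(1+t)-t$ for $t\ge-1$, and $\psi(t)=h(|t|)$ for real $t$. For a vector $q$ with positive components and $u\in\mathbb R^m$, define
$$\Psi_q(u)=\sum_{i=1}^m q_i\,\psi(u_i/q_i).$$
The function $\psi$ is even and convex, with $\psi''(t)=1/(1+|t|)$. Taylor's formula gives
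$$\frac{h(t)}{t^2}=\int_0^1\frac{1-z}{1+zt}\,dz .$$
Hence $\psi(t)/t^2$ decreases in $|t|$. For $-1\le t\le 0$ we also get $2\ln2-1\le\psi(t)/t^2\le\frac12\le h(t)/t^2\le1$. Since $\mathrm D(x\|q)=\sum_iq_i\,h(x_i/q_i-1)$, it follows for distributions $x$ and $q>0$ that
$$\Psi_q(x-q)\le\mathrm D(x\|q)\le3\,\Psi_q(x-q).\tag{3}$$
Convexity and the monotonicity of $\psi(t)/t^2$ give
$$t\,\Psi_q(u)\le\Psi_q(tu)\le t^2\,\Psi_q(u)\quad\text{for }t\ge1,\tag{4}$$
$$\Psi_c(u)\le\Psi_{q/a}(u)=\tfrac1a\Psi_q(au)\quad\text{whenever }c\ge q/a,\ a>0.\tag{5}$$

**A probabilistic representation:** Let $Z$ be the product of a standard exponential variable and an independent standard Cauchy variable. Then $\mathbb E\cos(tZ)=1/(1+|t|)=\psi''(t)$. Integrating twice, we find
$$\psi(t)=\mathbb E\,\frac{1-\cos(tZ)}{Z^2}.$$
By the Lévy-Khintchine formula [10], $e^{-b\psi}$ is a characteristic function for every $b>0$. Given $\varepsilon>0$, take independent variables with $b=q_i/\varepsilon$ and divide the $i$-th by $q_i$. The resulting random vector $\xi\in\mathbb R^m$ satisfies
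$$\mathbb E\,e^{\mathrm i\langle\xi,u\rangle}=e^{-\Psi_q(u)/\varepsilon}\qquad\text{for all }u\in\mathbb R^m.\tag{6}$$

## 3 The Cost Associated With the Refinement Rule

Our rule repeatedly improves a current guess $q$. It relies on the following packing bound.

**Lemma 3.** Let $q\in\mathcal X_m$ be positive and let $\varepsilon>0$. Let $F\subseteq\mathcal P$ be a finite set such that
$$\Psi_q(x-q)\le\varepsilon\qquad\text{and}\qquad\Psi_q\big(2^{10}(x-y)\big)>\varepsilon$$
for all $x\in F$ and all $y\in F\setminus\{x\}$. Then $\ln|F|\le48\Delta$.

We prove Lemma 3 in subsection 3.1. It implies that the part of the model inside any Kullback-Leibler ball is covered by few much smaller balls.

**Lemma 4.** Let $q\in\mathcal X_m$ be positive, $\varepsilon>0$, and $\mathcal B=\{x\in\mathcal P:\mathrm D(x\|q)\le\varepsilon\}$. There is a nonempty set $\mathcal N(q,\varepsilon)$ of at most $e^{48\Delta}$ positive distributions such that every $x\in\mathcal B$ satisfies

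(a) $\mathrm D(x\|c)\le\frac3{64}\varepsilon$ for some $c\in\mathcal N(q,\varepsilon)$;

(b) $x\le2^{10}s\,c$ for all $c\in\mathcal N(q,\varepsilon)$.

*Proof.* If $\mathcal B$ is empty, take $\{q\}$. Otherwise put $a=2^{10}$. Let $F\subseteq\mathcal B$ be maximal subject to $\Psi_q(a(x-y))>\varepsilon$ for distinct $x,y\in F$. By (3) and Lemma 3, such a set exists and has at most $e^{48\Delta}$ points.

Take $v$ from Lemma 2. By convexity and continuity, $\Psi_q(v-q)\le\varepsilon$. Let $\mathcal N(q,\varepsilon)$ consist of the points
$$c_y=\Big(1-\frac2a\Big)y+\frac{q+v}{a},\qquad y\in F.$$
Property (b) follows from $c_y\ge v/a$.

Given $x\in\mathcal B$, maximality provides $y\in F$ with $\Psi_q(a(x-y))\le\varepsilon$. We have
$$a(x-c_y)=a(x-y)+(y-q)+(y-q)+(q-v),$$
and $\Psi_q$ is at most $\varepsilon$ on each of the four terms. Convexity and (4) give $\Psi_q(a(x-c_y))\le16\varepsilon$. Since $c_y\ge q/a$, we conclude from (3) and (5) that
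$$\mathrm D(x\|c_y)\le\frac3a\,\Psi_q\big(a(x-c_y)\big)\le\frac{48\,\varepsilon}{a}=\frac3{64}\,\varepsilon.\qquad∎$$

**One refinement step:** Let $\pi$ be a prior on countably many positive distributions, and let $w_1\cdots w_\ell$ be a block of sample letters. Let $p_j$ be the posterior mean after $w_1,\dots,w_{j-1}$. The step outputs
$$q^+=\frac1\ell\sum_{j=1}^\ell p_j .$$
The product $\prod_jp_j(w_j)$ equals $\sum_c\pi(c)\prod_jc(w_j)$. Thus, for every $c$ in the support of $\pi$,
$$\sum_{j=1}^\ell\ln\frac{x(w_j)}{p_j(w_j)}\le\ln\frac1{\pi(c)}+\sum_{j=1}^\ell\ln\frac{x(w_j)}{c(w_j)}.\tag{7}$$
Taking expectations and using the convexity of $\mathrm D$, we obtain the standard bound [2, 17]
$$\mathbb E\,\mathrm D(x\|q^+)\le\mathrm D(x\|c)+\frac1\ell\ln\frac1{\pi(c)}.\tag{8}$$

**The refinement rule:** Let $T=\lfloor\log_2(n+1)\rfloor$, so that $2^T-1\le n$ and $2^{-T}\le2/(n+1)$. Cut disjoint blocks of lengths $1,2,\dots,2^{T-1}$ from the sample word. Let $q^{(0)}$ be the point given by Lemma 2 for $\mathcal B=\mathcal P$. It is positive, and
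$$\mathrm D(x\|q^{(0)})\le\ln s\le\Delta\qquad\text{for all }x\in\mathcal P.\tag{9}$$
For $t=0,\dots,T-1$, compute $q^{(t+1)}$ by a refinement step on the block of length $\ell=2^t$. The prior of this step picks $j\ge0$ with probability $2^{-j-1}$, and then a uniformly random element of $\mathcal N(q^{(t)},2^{j+3}/\ell)$. The rule outputs $q^{(T)}$.

**Theorem 1.** For every model $\mathcal P$ and every $n\ge0$,
$$C_n(\mathcal P)\le\frac{400\,\dim\mathcal P}{n+1}.$$

*Proof.* Fix $x\in\mathcal P$ and condition on the blocks that determine $q^{(t)}$. Put $\rho=\mathrm D(x\|q^{(t)})$ and $\ell=2^t$. Let $j\ge0$ be minimal with $\rho\le2^{j+3}/\ell$. If $j\ge1$, then $\rho>2^{j+2}/\ell\ge8j/\ell$. So in all cases
$$\frac{2^{j+3}}\ell\le2\rho+\frac8\ell\qquad\text{and}\qquad\frac j\ell\le\frac\rho8 .$$
By Lemma 4(a) and (8), the conditional expectation of $\mathrm D(x\|q^{(t+1)})$ is at most
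$$\frac3{64}\Big(2\rho+\frac8\ell\Big)+\frac{48\Delta+(j+1)\ln2}{\ell}\le\frac\rho4+\frac{50\Delta}{\ell}.$$
Here we used $\frac3{32}+\frac{\ln2}8\le\frac14$ and $\frac38+\ln2\le2\ln 2\le2\Delta$.

Starting from (9), induction gives $\mathbb E\,\mathrm D(x\|q^{(t)})\le200\,\Delta\,2^{-t}$. Take $t=T$. ∎

With a different choice of priors, the rule succeeds with high probability.

**Theorem 2.** For every model $\mathcal P$, every $n\ge0$ and every $0<\delta<1$, there is a rule $Q$ with the following property. For each $x\in\mathcal P$, with probability at least $1-\delta$,
$$\mathrm D(x\|Q(w))\le\frac{770\dim\mathcal P+32\,(9+\ln s)\ln(8/\delta)}{n+1}.$$

The proof is in subsection 3.2. The lower bound in [14] shows that the factor $\ln s$ is needed already for the full simplex. Sections 4 and 5 use only the statements above.

### 3.1 Proof of Lemma 3

We may assume that $N=|F|\ge2$. Put $a=2^{10}$, and let $\xi$ be as in (6). We first collect two facts about $\xi$.

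1. *Points rarely land far from the center.* Let $x\in F$ and $U=\langle\xi,x-q\rangle$. By (4) and (6), the characteristic function $\varphi$ of $U$ satisfies $1-\varphi(t)\le|t|$ for $|t|\le1$. The standard truncation inequality
$$\Pr(|U|\ge2/\tau)\le\frac1\tau\int_{-\tau}^{\tau}(1-\varphi(t))\,dt$$
therefore gives
$$\Pr(|U|\ge b)\le2/b\qquad\text{for }b\ge2.\tag{10}$$

2. *Distinct points rarely land close together.* Let $x\ne y$ in $F$ and $V=\langle\xi,x-y\rangle$. By (4) and (6), the characteristic function of $V$ lies between 0 and $e^{-|t|/a}$ for $|t|\ge a$. By Fourier inversion, $V$ has a density bounded by $a(1+1/e)/\pi\le a/2$. Hence
$$\Pr(|V|\le2^{-14})\le1/16.\tag{11}$$

Let $k=\lceil2\log_2N\rceil\le3\log_2N$. Let $A$ be the matrix whose rows are independent copies $\xi^1,\dots,\xi^k$ of $\xi$.

**Separation.** Fix distinct $x,y\in F$. By (11), the probability that at least $k/2$ coordinates of $A(x-y)$ have absolute value at most $2^{-14}$ is at most $2^k16^{-k/2}=2^{-k}$. Since $\binom N22^{-k}<\frac12$, with probability greater than $\frac12$ we have
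$$|Ax-Ay|\ge2^{-15}\sqrt k\qquad\text{for all distinct }x,y\in F.\tag{12}$$

**Many images in one cube.** For $x\in F$, define $z(x)\in\mathbb Z^k$ by
$$z_l(x)=\big\lfloor2^{-10}\langle\xi^l,x-q\rangle+\tfrac12\big\rfloor .$$
Put $\gamma=2^{-8}$. For an integer $j\ge1$, the event $|z_l(x)|\ge j$ forces $|\langle\xi^l,x-q\rangle|\ge2^9j$. By (10), its probability is at most $\gamma/j$.

Define a probability distribution $\omega$ on $\mathbb Z$ by
$$\omega(0)=1-\gamma,\qquad\omega(j)=\frac{\gamma}{2|j|(|j|+1)}\quad(j\ne0).$$
For $j\neq0$ we have
$$\ln\frac1{\omega(j)}=\ln\frac4\gamma+\sum_{i=2}^{|j|}\ln\frac{i+1}{i-1}\le\ln\frac4\gamma+\sum_{i=2}^{|j|}\frac2{i-1}.$$
Consequently,
$$\mathbb E\ln\frac1{\omega(z_l(x))}\le2\gamma+\gamma\ln\frac4\gamma+\sum_{i\ge2}\frac{2\gamma}{i(i-1)}=\gamma\,(4+10\ln2)<\frac1{20}.$$
By Markov's inequality, with probability at least $\frac12$,
$$Y:=\frac1N\sum_{x\in F}\sum_{l=1}^k\ln\frac1{\omega(z_l(x))}\le\frac k{10}\le\frac12\ln N.\tag{13}$$

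Fix a matrix $A$ that satisfies both (12) and (13). Let $\mu$ be the distribution of $z(x)$ when $x$ is uniform on $F$. Its entropy $H(\mu)$ is at most its cross-entropy with respect to $\omega^k$, which is $Y$. Therefore
$$\max_z\mu(z)\ge e^{-H(\mu)}\ge N^{-1/2}.$$
So at least $\sqrt N$ points of $F$ share the same value of $z$. Their images have mutual distances at most $2^{10}\sqrt k$, and by (12) at least $2^{-15}\sqrt k$. Lemma 1(c) with $j=24$ gives $\frac12\ln N\le24\Delta$. ∎

### 3.2 Proof of Theorem 2

We need two exponential moment bounds of a standard type.

**Lemma 5.** Let $x,c\in\mathcal X_m$ satisfy $x\le e^Bc$, and put $\eta=1/(2+B)$. Let $Z=\ln(x_i/c_i)$, where $i$ is drawn from $x$. Then
$$\mathbb E\,e^{-\eta Z}\le e^{-\eta\mathrm D(x\|c)/2}\qquad\text{and}\qquad\mathbb E\,e^{\eta Z}\le e^{2\eta\mathrm D(x\|c)}.$$

*Proof.* Put $g(z)=e^{-z}-1+z$. We claim that
$$g(\eta z)\le\tfrac\eta2\,g(z)\qquad\text{and}\qquad g(-\eta z)\le\eta\,g(z)\qquad\text{for }z\le B.$$
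For $z\le0$, both left-hand sides are at most $\eta^2g(z)$ by the power series, and $\eta\le\frac12$. For $0\le z\le B$, they are at most $\eta^2z^2/2$ and $\eta^2z^2$, respectively. In this range, $e^{-z}\ge(2-z)/(2+z)$ gives $g(z)\ge z^2/(2+z)\ge\eta z^2$. This proves the claim.

Now take expectations in $e^{\mp\eta Z}=1\mp\eta Z+g(\pm\eta Z)$, and use $\mathbb E\,g(Z)\le\mathbb EZ=\mathrm D(x\|c)$. ∎

Put $B=\ln(2^{10}s)$ and $L=2+B\le9+\ln s$. Suppose that $x\in\mathcal P$ and $\mathrm D(x\|q)\le\varepsilon$. Run a refinement step on $\ell$ fresh letters with the uniform prior on $\mathcal N(q,\varepsilon)$.

By Lemma 4(b), Lemma 5 applies to every element of $\mathcal N(q,\varepsilon)$, and hence also to every posterior mean $p_j$. Let $c$ be the element from Lemma 4(a). Conditioning letter by letter shows that both
$$\exp\Big(\frac1L\sum_{j}\Big[\frac12\mathrm D(x\|p_j)-\ln\frac{x(w_j)}{p_j(w_j)}\Big]\Big)\quad\text{and}\quad\exp\Big(\frac1L\sum_j\Big[\ln\frac{x(w_j)}{c(w_j)}-2\mathrm D(x\|c)\Big]\Big)$$
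have expectation at most 1. So, for any $\delta'>0$, both are at most $1/\delta'$ with probability at least $1-2\delta'$. On this event, convexity and (7) give
$$\mathrm D(x\|q^+)\le\frac1\ell\sum_j\mathrm D(x\|p_j)\le4\,\mathrm D(x\|c)+\frac{96\Delta+4L\ln(1/\delta')}{\ell},\tag{14}$$
and $4\,\mathrm D(x\|c)\le\varepsilon/4$.

For $t=0,\dots,T-1$, define
$$\delta_t=2^{t-T-1}\delta,\qquad\varepsilon_0=\Delta,\qquad\varepsilon_{t+1}=\frac{\varepsilon_t}4+2^{-t}\Big(96\Delta+4L\ln\frac1{\delta_t}\Big).$$
Run the refinement rule with the uniform prior on $\mathcal N(q^{(t)},\varepsilon_t)$ in step $t$. By (9) and (14), we have $\mathrm D(x\|q^{(t)})\le\varepsilon_t$ for all $t\le T$, except with probability $\sum_t2\delta_t<\delta$. Unrolling the recursion yields
$$\varepsilon_T\le4^{-T}\Delta+2^{1-T}\sum_{j\ge0}2^{-j}\Big(96\Delta+4L\ln\frac{2^{j+2}}\delta\Big)\le2^{-T}\Big(385\Delta+16L\ln\frac8\delta\Big).$$
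Since $2^{-T}\le2/(n+1)$, the theorem follows. ∎

### 3.3 Arbitrary Sample Spaces

Let $\mathcal P$ be a set of probability measures on any measurable space, with a span of finite dimension $s$. Define $\dim\mathcal P$ by linear maps on this span, and let $K$ be the closed convex hull of $\mathcal P$.

The proof of Lemma 2 gives $v\in K$ with respect to which every member of $K$ has a density bounded by $s$. Moreover, each of these densities is a combination of $s$ fixed ones with coefficients in $[-1,1]$. Partition the space into finitely many cells on which the $s$ fixed densities are almost constant, and treat the cells as letters. This is a linear map, so it increases neither $\Delta$ nor $s$.

Both of our rules output a point of the closed convex hull of the model. The guess for the cells therefore lifts to some $q\in K$. Output $(1-\beta)q+\beta v$ for a small $\beta>0$. The mixing increases the divergence by at most $-\ln(1-\beta)$. The function $u\ln(u/u')$ is uniformly continuous on $[0,s]\times[\beta,s]$, so the quantization error tends to 0 uniformly as the partition is refined. Hence the bounds of Theorems 1 and 2 hold up to an arbitrarily small additive term.

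## 4 A Lower Bound on the Cost Behind a Channel

A *channel* $W$ is a stochastic matrix from our alphabet to another finite alphabet. If every letter passes through a known channel, the model becomes $W\mathcal P=\{Wx:x\in\mathcal P\}$. Adding noise, erasing letters and hiding variables are all of this form. Put
$$C_n^*(\mathcal P)=\sup_W\,C_n(W\mathcal P).$$
A channel makes the sample less informative, but it also makes divergences smaller. The next theorem determines the worst net effect for every model.

**Theorem 3.** For every model $\mathcal P$ there is an $n_0$ such that
$$\frac{\dim\mathcal P}{12800\,n}\le C_n^*(\mathcal P)\le\frac{400\dim\mathcal P}{n+1}\qquad\text{for all }n\ge n_0 .$$
The upper bound holds for all $n$.

*Proof.* The upper bound follows from Theorem 1 and Lemma 1(b).

For the lower bound, take $F$ and $A$ as in (2) with $|F|=\lambda(\mathcal P)$. Fix $x^0\in F$, and put $u(x)=A(x-x^0)$ and $\tau^2=k\Delta/(40n)$. For large $n$ we have $\tau|u_l(x)|\le1$ for all $l$ and all $x\in\mathcal X_m$. Then
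$$(Wx)(l,\sigma)=\frac{1+\sigma\tau u_l(x)}{2k},\qquad1\le l\le k,\quad\sigma=\pm1,$$
is an affine map from $\mathcal X_m$ to $\mathcal X_{2k}$, that is, a channel.

The distribution $Wx^0$ is uniform. Bounding the divergence by the $\chi^2$-distance gives
$$\mathrm D(Wx\|Wx^0)\le\frac{\tau^2|u(x)|^2}k\le\frac{0.4\,\Delta}n\qquad\text{for }x\in F.\tag{15}$$
Let $\mathrm H(p,p')=|\sqrt p-\sqrt{p'}|$ be the Hellinger distance, which satisfies $\mathrm H^2\le\mathrm D$. For $b,b'\in[0,2]$ we have $(\sqrt b-\sqrt{b'})^2\ge(b-b')^2/8$. Hence
$$\mathrm H^2(Wx,Wy)\ge\frac{\tau^2}{8k}=\frac{\Delta}{320\,n}\qquad\text{for distinct }x,y\in F.\tag{16}$$

Let $x$ be uniform on $F$. Given any rule, decode its guess to a point $y\in F$ for which $Wy$ is nearest in Hellinger distance. Let $\alpha$ be the probability that $y=x$. By (15), the mutual information between $x$ and the sample word is at most $0.4\Delta$. Fano's inequality gives
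$$\alpha\Delta-H(\alpha,1-\alpha)\le0.4\,\Delta .$$
This excludes $\alpha\ge0.9$, because then $H(\alpha,1-\alpha)<0.33<\Delta/2$. So decoding fails with probability at least $0.1$. Whenever it fails, (16) and the triangle inequality show that the divergence between $Wx$ and the guess is at least $\Delta/(1280\,n)$. ∎

**Noise can raise the order of the cost:** Let $\mathcal P$ be the model of $L$ independent bits with biases $\theta_1,\dots,\theta_L$. Applying (1) to each bit gives $C_n(\mathcal P)\le L/(n+1)$.

Fix a set $S\subset[0,1]$ of $L$ values. For $1\le i\le L$ and $b\in S$, the polynomial
$$\prod_{j\ne i}(\theta_j-b)\Big/\prod_{b'\in S\setminus\{b\}}(b'-b)$$
is multilinear in $\theta$, and hence a linear function of the distribution. When $\theta$ is an arrangement of $S$, it equals 1 if $\theta_i=b$ and 0 otherwise. So a linear image of $\mathcal P$ contains all permutation matrices.

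A greedy choice gives at least $L!/(2^LL^{L/2})$ permutations that differ pairwise in at least $L/2$ places. Their matrices have mutual distances in $[\sqrt L,\sqrt{2L}]$. Thus $\dim\mathcal P\ge\frac12L\ln L-O(L)$, and for large $n$ a suitable channel raises the cost by a factor of order $\ln L$. In particular, $C_n^*$ cannot be replaced by $C_n$ in the lower bound of Theorem 3.

## 5 The Cost of Algebraic Models

Let $d,r\ge1$. We call $\mathcal P$ a *$(d,r)$-model* if there are real polynomials $f_1,\dots,f_m$ of degree at most $r$ in $d$ variables such that each $x\in\mathcal P$ has the form
$$x_i=\frac{f_i(\theta)}{f(\theta)},\qquad f=f_1+\dots+f_m,$$
for some $\theta\in\mathbb R^d$ with $f(\theta)>0$. The set of admissible parameters is arbitrary. In particular, it may be unbounded.

**Lemma 6.** Every $(d,r)$-model satisfies $\dim\mathcal P\le d\,(11+2\ln r)$.

We prove Lemma 6 in subsection 5.1.

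**Theorem 4.**

(a) Every $(d,r)$-model satisfies, for all $n\ge0$,
$$C_n(\mathcal P)\le\frac{400\,d\,(11+2\ln r)}{n+1}.$$

(b) For all $d,r\ge1$ and $n\ge d$, there is a $(d,r)$-model with
$$C_n(\mathcal P)\ge\frac{d\ln(r+1)}{22\,(n+1)}.$$

Part (a) follows from Theorem 1 and Lemma 6. Part (b) is proved in subsection 5.2. Theorem 2 applies as well, with $s\le\min\{m,\binom{d+r}r\}$.

We list some consequences. All constants are absolute, and all bounds are uniform over the whole model.

1. *Low-rank tables.* Joint distributions on $m_1\times m_2$ letters of rank at most $k\le\min(m_1,m_2)$ form a model with $d=k(m_1+m_2)$ and $r=2$. The cost is $O(k(m_1+m_2)/n)$. The model contains a full simplex on $k\max(m_1,m_2)$ letters, so this order is optimal for $n\ge k(m_1+m_2)$.
2. *Latent class models.* Mixtures of $k$ unknown product distributions on $L$ coordinates with $b$ values each have $d=kbL$ and $r=L$. The cost is $O(kbL\ln(L+1)/n)$, although the alphabet has $b^L$ letters.
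3. *Bayesian networks.* A network with $L$ nodes and $d$ table entries has cost $O(d\ln(L+1)/n)$. Any nodes may be hidden, and entries may be shared. For example, learning the law of a length-$L$ output of a hidden Markov model with $k$ states and $b$ symbols, from $n$ independent outputs, costs $O((k^2+kb)\ln(L+1)/n)$.
4. *Boltzmann machines.* Suppose there are $d$ weights and biases. Taking their exponentials as parameters gives $r\le d$. The cost is $O(d\ln(d+1)/n)$, with any hidden units and with no bound on the weights.
5. *Sparse mixtures.* Mixtures of at most $k$ out of $M$ given distributions have $\lambda\le\binom Mk9^{k-1}$ by Lemma 1. The cost is $O(k\ln(eM/k)/n)$.

### 5.1 Proof of Lemma 6

We combine Dudley's method of random separation [9] with Warren's theorem [15]. The latter states that $K\ge d$ real polynomials of degree at most $r$ in $d$ variables realize at most $(4erK/d)^d$ sign patterns in $\{-1,+1\}^K$. Related covering bounds for polynomial images are developed in [18].

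Let $F$ and $A$ satisfy (2). Put $N=|F|$ and $t=(\ln N)/d$. We may assume that $t\ge1$. Fix $x^0\in F$ and set
$$v(x)=\big(A(x-x^0),\,4\big)\in\mathbb R^{k+1}.$$
For $x\in F$ we have $|v(x)|^2\le32$. For distinct $x,y\in F$, the parallelogram spanned by $v(x)$ and $v(y)$ has area at least $4|Ax-Ay|\ge4$. So the sine of the angle between these vectors is at least $1/8$. A uniformly random hyperplane through the origin therefore separates them with probability at least $1/(8\pi)>1/26$.

Take $K=\lceil52\ln N\rceil$ independent hyperplanes, and note that $d\le K\le53\,td$. Since $\binom N2e^{-K/26}<1$, some choice of hyperplanes gives the vectors $v(x)$, $x\in F$, pairwise different strict sign patterns.

The coordinates of $f(\theta)\,v(x(\theta))$ are polynomials of degree at most $r$, and $f(\theta)>0$. Warren's theorem thus gives $N\le(212\,e\,r\,t)^d$. Hence
$$t\le\ln(577r)+\ln t\le\ln(577r)+t/e,$$
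which implies $t\le11+2\ln r$. ∎

### 5.2 Proof of Theorem 4(b)

We use the Bernstein basis
$$B_\vartheta(j)=\binom rj\vartheta^j(1-\vartheta)^{r-j},\qquad0\le j\le r.$$
The alphabet consists of the pairs $(i,j)$ with $1\le i\le d$ and $0\le j\le r$, and of one blank letter. For $\theta\in[0,1]^d$, the letter $(i,j)$ has probability $B_{\theta_i}(j)/(n+1)$. The blank has the remaining probability $1-d/(n+1)$. This is a $(d,r)$-model.

By the chain rule, any guess $q$ of finite divergence satisfies
$$\mathrm D(x\|q)\ge\frac1{n+1}\sum_{i=1}^d\mathrm D\big(B_{\theta_i}\,\|\,q(\cdot\mid i)\big).$$
Give $\theta$ the uniform prior, and fix $i$. The sample word contains no letter of the form $(i,j)$ with probability $(1-\frac1{n+1})^n\ge1/e$, whatever $\theta$ is. Given this event, $\theta_i$ is still uniform and is independent of the word. The conditional expectation of the $i$-th divergence is then at least the mutual information $I_r$ between a uniform $\vartheta$ and $J\sim B_\vartheta$. Therefore
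$$C_n(\mathcal P)\ge\frac{d\,I_r}{e\,(n+1)}.\tag{17}$$

It remains to bound $I_r$. The variable $J$ is uniform on $\{0,\dots,r\}$. An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\ln(2\pi e(\sigma^2+\frac1{12}))$. The conditional variance of $J$ has mean $r/6$, so Jensen's inequality gives
$$I_r\ge\ln(r+1)-\frac12\ln\frac{\pi e(r+1)}3\ge\frac12\ln(r+1)-0.53 .$$
Since $J$ is sufficient for $r$ coin tosses, we also have $I_r\ge I_1=\ln2-\frac12>0.19$. Averaging these two bounds with weights $\frac14$ and $\frac34$ gives $I_r\ge\frac18\ln(r+1)$. Insert this into (17) and use $8e<22$. ∎

## 6 An Optimal Constant?

Our results determine orders of magnitude. Unlike (1), they do not determine constants. Theorem 4(b) shows that the barrier $d/(2n)$ cannot be reached uniformly over nonlinear models, even up to a fixed factor. For linear models we conjecture that it can be reached, in the sense that
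$$\lim_{n\to\infty}n\,C_n^*(\mathcal X_m)=\frac{m-1}2 .$$
This would extend the theorem of Braess and Sauer [5] to all channels at once. We have no proof of it.

Two further questions remain. The refinement rule uses covers of exponential size, and we make no claim about efficient computation. We have also assumed that the true distribution lies in the model. We do not know whether the excess divergence over the best member of a $(d,r)$-model can be kept at order $d\ln(r+1)/n$ without this assumption.
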